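# Joint Normality of Semi-Penalized Estimators: A Dichotomy and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SPIDR method of Huang, Ma, Zhang and Zhou estimates each regression coefficient from its own fit, in which that coefficient is unpenalized. It then treats the estimates as approximately multivariate normal. We ask when separate nonconvex fits really have a normal joint law. For an arbitrary penalty and nuisance design, we show under concentration conditions that the estimates for two independent Gaussian null predictors are asymptotically independent if and only if they are asymptotically equal to one-step debiased estimators. Thus either refitting has no first-order effect on the null statistics, or their empirical distribution stays random. Both alternatives occur for the minimax concave penalty with a Gaussian design and $p/n\to\infty$. The boundary is $\gamma\lambda=\omega\{2\log(p/n)/n\}^{1/2}$, where $\omega^2$ is the combined variance of the noise and the weak effects. Above it, the estimator is asymptotically free of the tuning parameters. Below it, the null statistics are asymptotically normal and uncorrelated, but not jointly normal, and the number of false discoveries violates the law of large numbers.

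*Some key words.* Concave penalty; Contiguity; Debiasing; Degrees of freedom; Empirical null; Stableness.

## 1 Introduction

We work with the linear model
$$y=\sum_{j=1}^p x_j\beta_j+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$
with design $X=(x_1,\dots,x_p)$ and $p$ possibly much larger than $n$. Huang, Ma, Zhang and Zhou (2013) estimate $\beta_j$ by penalizing every coefficient except the $j$th. Their method, SPIDR, solves $p$ such problems and estimates the false discovery rate from the resulting $z$-statistics. They prove that, under a minimum signal condition, all $p$ fits select the right model, so that the estimates are jointly normal. But the fully penalized fit is then also selection consistent. The joint law matters most when selection is imperfect and the $p$ problems can settle on different models.

Two lines of work bear on this situation. The first is debiasing, which corrects a single fit by one linear step (Zhang and Zhang (2014)). When the fit is complex, the step needs a degrees-of-freedom adjustment (Javanmard and Montanari (2014), Bellec and Zhang (2022)). Celentano, Montanari and Wei (2023) and Bellec and Zhang (2023) established normal approximations without consistent estimation of the nuisance coefficients, for the Lasso and for general convex penalties. The partially penalized tests of Shi, Song, Chen and Li (2019) allow concave penalties, but rest on an oracle property.

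The second concerns nonconvex fits. Replica calculations predict that concave penalized regression has a phase with many competing minima (Sakata and Xu (2018), Obuchi and Sakata (2019)). See also Liu, Adhikari and Pandit (2026) on precise asymptotics of nonconvex M-estimators. In such phases, spin glass theory suggests that the response to one added variable depends on the sample (Mézard, Parisi and Virasoro (1987)). For several random optimization problems, Chatterjee and Ray (2024) proved that small perturbations produce only boundedly many essentially different optima. To our knowledge, no rigorous result says when estimates from separate nonconvex fits are jointly normal.

In this paper we give a necessary and sufficient condition, valid for any penalty. The main implication is a converse to the debiasing theory: asymptotic independence of the null statistics forces the one-step representation, including the value of the adjustment. We then determine exactly when the condition holds for the minimax concave penalty (MCP, Zhang (2010)). This quantifies the insensitivity to tuning that Huang et al. observed and called stableness. It also shows that nonconvexity alone can produce a random null histogram, a phenomenon usually attributed to correlation (Efron (2007)).

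Section 2 defines the estimators, Section 3 states the results, and Section 4 gives examples. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Method

### 2.1 Semi-penalized estimation

The MCP is $\rho(t)=\lambda|t|-t^2/(2\gamma)$ for $|t|\le\gamma\lambda$, and $\rho(t)=\gamma\lambda^2/2$ otherwise. For a vector $b$, write $\rho(b)=\sum_k\rho(b_k)$. The fully penalized and semi-penalized criteria are
$$L(b)=\frac1{2n}\|y-Xb\|^2+\rho(b),\qquad L_j(b)=L(b)-\rho(b_j).\tag{2.1}$$
They are nonnegative and quadratic on each of finitely many polyhedra, so their minima are attained. Let $\hat b$ and $\hat\beta_{(j)}=(\hat\beta_j,\hat\beta_{-j})$ be global minimizers. The SPIDR estimator is $(\hat\beta_1,\dots,\hat\beta_p)'$.

Our first theorem uses a more general setting. Let $y=\mu+\varepsilon$, and let $W$ be a nuisance design with any number of columns. The pair $(W,\mu)$ may be fixed or random, and is independent of $\varepsilon$. For an arbitrary penalty $\Pi\ge0$, put
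$$F(y)=\min_b\{\tfrac12\|y-Wb\|^2+\Pi(b)\},$$
and let $r=r(y)$ be the residual at a measurably chosen minimizer. We assume that all minima in this setting are attained.

Now add an unpenalized predictor $x\sim N(0,I_n)$, independent of $(W,\mu,\varepsilon)$. With $Q=I-xx'/\|x\|^2$, let $\hat b^x$ minimize $\frac12\|Q(y-Wb)\|^2+\Pi(b)$. The scaled semi-penalized estimator and its residual are
$$Z=\sqrt n\,\frac{x'(y-W\hat b^x)}{\|x\|^2},\qquad r^x=Q(y-W\hat b^x).\tag{2.2}$$
Ties are broken by a measurable function of $(Qy,QW)$, and the same convention is used for $\hat\beta_{-j}$. Let $Z_1,Z_2$ be the statistics obtained from two independent copies of $x$ and the same $(W,y)$. Since $Z$ is odd in $x$, their joint law is unchanged when either sign is reversed.

### 2.2 One-step estimation

The covariance degrees of freedom of the fit are $\mathrm{df}=\mathrm E\,\varepsilon'(y-r)/\sigma^2$ (Efron (2004)). For a nonconvex penalty they include a contribution from the jumps of the fit (Tibshirani (2015)). The variable $\varepsilon'r/(n\sigma^2)$ has mean $1-\mathrm{df}/n$. If it converges in probability to $\chi>0$, define the scaled one-step estimator by
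$$Z^{\rm os}=\frac{x'r}{\chi\sqrt n}.\tag{2.3}$$
This is the degrees-of-freedom adjusted debiased estimator of an unselected coefficient, with the adjustment replaced by its limit. It involves no refitting.

## 3 Theoretical properties

Limits are taken as $n\to\infty$ with $\sigma>0$ fixed. Convergence of a random variable to a constant is in probability.

### 3.1 Joint normality

**Theorem 1.** *In the setting of (2.2), suppose that $F(y)=O_P(n)$, $Z=O_P(1)$, and*
$$\|r\|^2/n\to v>0,\qquad \varepsilon'r/(n\sigma^2)\to\chi>0.\tag{3.1}$$
*Then the following are equivalent.*

*(a) $Z_1$ and $Z_2$ are asymptotically independent: $\mathrm{Cov}\{f(Z_1),f(Z_2)\}\to0$ for every bounded continuous $f$.*

*(b) $(Z_1,Z_2)$ converges in law to a bivariate normal distribution.*

*(c) $Z=Z^{\rm os}+o_P(1)$.*

*(d) $\|r^x-r\|^2/n\to0$.*

*When they hold, the limit in (b) is $N(0,v\chi^{-2}I_2)$.*

The theorem requires no sparsity, no eigenvalue condition, and no convexity or separability of the penalty. Condition (3.1) asks only that two scalar summaries of the fit concentrate.

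The covariance in (a) is the variance of $\mathrm E\{f(Z)\mid W,y\}$. So (a) says that the conditional null distribution is asymptotically nonrandom, and the theorem shows that $N(0,v/\chi^2)$ is its only possible nonrandom limit. This gives a way to prove dependence from a marginal calculation: if $Z$ has any other limit law, then (a)–(d) all fail.

### 3.2 Stableness and its boundary

We return to (1.1) and (2.1), and assume the following.

**(C1)** The entries of $X$ are independent $N(0,1)$ variables, independent of $\varepsilon$. Also $p/n\to\infty$ and $\log p=o(n)$.

**(C2)** For fixed $\gamma\ge1$ and $\ell>0$, we have $\lambda=\ell\nu$, where $\nu=\{2\log(p/n)/n\}^{1/2}$.

**(C3)** We have $\beta=\beta^s+\beta^w$ with disjoint supports, where $\rho(\beta^s)\to0$, $\|\beta^w\|_\infty=o(\lambda)$ and $\sigma^2+\|\beta^w\|^2\to\omega^2<\infty$. The number $p_0$ of zero coefficients satisfies $p_0/n\to\infty$.

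Condition (C3) allows $o(n/\log(p/n))$ coefficients of arbitrary size, together with a background of weak effects. There is no minimum signal condition. Put
$$\kappa=\gamma\ell,\qquad \tau^2=\omega^2+(\omega^2-\kappa^2)_+,\qquad z_j=\sqrt n\,\hat\beta_j/\tau .$$
Let $V(t)=\#\{j:\beta_j=0,\ |z_j|>t\}$ be the number of false discoveries at threshold $t$. Direct false discovery rate estimation starts from the approximation $V(t)\approx2p_0\Phi(-t)$, whose error we measure by
$$D_n=\sup_{t\ge0}|V(t)/p_0-2\Phi(-t)|.$$

**Theorem 2.** *Suppose that (C1)–(C3) hold.*

*(i) For every sequence of indices $j$, $\sqrt n(\hat\beta_j-\beta_j)$ converges in law to $N(0,\tau^2)$.*

*(ii) If $\kappa\ge\omega$, then $D_n\to0$ and*
$$\sqrt n(\hat\beta_j-\beta_j)=x_j'(\varepsilon+X_{-j}\beta^w_{-j})/\sqrt n+o_P(1).\tag{3.2}$$

*(iii) If $\kappa<\omega$, then $\liminf_n\mathrm ED_n>0$. For null indices $j\ne k$, every subsequential limit of $(z_j,z_k)$ has uncorrelated standard normal components that are dependent. Moreover, $\|X(\hat\beta_{(j)}-\hat b)\|^2/n$ does not tend to zero along any subsequence.*

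The leading term of (3.2) involves neither $\lambda$ nor $\gamma$. Below the boundary, even the limiting variance changes with $\lambda$. Thus stableness holds exactly on the range $\gamma\lambda\ge\omega\nu$, which is determined by the point $\gamma\lambda$ at which the penalty becomes flat.

By (i), $\mathrm EV(t)/p_0\to2\Phi(-t)$ on both sides of the boundary. The failure in (iii) is therefore due to fluctuation, and no deterministic choice of null distribution removes it.

The link between the two theorems is the following description of near minimizers. Put $\ell_*=\min(\ell,\omega)$, $\kappa_*=\min(\kappa,\omega)$ and
$$m(\omega)=\ell_*\{\kappa_*+\kappa\log(\omega/\kappa_*)\}-\ell_*^2/2.$$

**Proposition 1.** *Under (C1)–(C3), $\min L\to m(\omega)$. For any $\delta_n\downarrow0$, uniformly over all $b$ with $L(b)\le\min L+\delta_n$,*
$$\frac{\|y-Xb\|^2}{n}\to\ell_*^2,\qquad \frac{\varepsilon'(y-Xb)}{n\sigma^2}\to\frac{\ell_*\kappa_*}{\omega^2},$$
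$$\|b-\beta^s\|^2\to\omega^2-\kappa_*^2,\qquad (b-\beta^s)'\beta^w\to0 .$$

With these values of $v$ and $\chi$, the variance that independence would require exceeds the actual variance by
$$\frac v{\chi^2}-\tau^2=\frac{\omega^4}{\kappa_*^2}-(2\omega^2-\kappa_*^2)=\frac{(\omega^2-\kappa_*^2)^2}{\kappa_*^2}.\tag{3.3}$$
This is positive exactly when $\kappa<\omega$.

## 4 Examples

**Example 1.** If $\Pi$ is convex, the residual map is 1-Lipschitz, so $\|r^x-r\|\le|Z|\,\|x\|/\sqrt n$. Under the conditions of Theorem 1, (d) is then automatic. The null statistics are equivalent to one-step estimators for any nuisance design.

**Example 2.** Let $\beta$ have $o(n/\log(p/n))$ nonzero entries, so that $\omega=\sigma$. The MCP path has three parts.

| Range | $v$ | $\chi$ | $\tau^2$ | Null statistics |
|---|---|---|---|---|
| $\ell\ge\sigma$ | $\sigma^2$ | $1$ | $\sigma^2$ | independent |
| $\sigma/\gamma\le\ell<\sigma$ | $\ell^2$ | $\ell/\sigma$ | $\sigma^2$ | independent |
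| $\ell<\sigma/\gamma$ | $\ell^2$ | $\gamma\ell^2/\sigma^2$ | $2\sigma^2-\gamma^2\ell^2$ | dependent |

The ideal estimator of Huang et al. is least squares on $x_j$ and the true support. Its scaled error is $x_j'\varepsilon/\sqrt n+o_P(1)$, so by (3.2) SPIDR agrees with it to first order in the first two rows. In the second row this happens although the fit absorbs a fixed fraction of the noise. With their choice $\gamma=6$, the penalty level can be one sixth of the level at which such overfitting begins.

**Example 3.** Dependence can occur at a conventional penalty level. Take $p=n^2$, $\sigma=1$, $\gamma=1.5$ and $\lambda=(4\log p/n)^{1/2}$, so that $\kappa=3$. Let $n$ coefficients equal $4/\sqrt n$ and the others vanish. Then $\omega^2=17$. Each null $\sqrt n\hat\beta_j$ tends to $N(0,25)$, whereas independence would require variance $289/9$.

**Example 4.** The ratio $p/n$ may diverge arbitrarily slowly, so the result extends to large fixed ratios. For $\beta=0$ and $\gamma\ell<\sigma$, there is a $C$ such that $\mathrm ED_n\ge1/C$ whenever $n\ge C$ and $Cn\le p\le e^{n/C}$. Otherwise, counterexamples with $C\to\infty$ would contradict Theorem 2(iii).

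## 5 Discussion

For independent Gaussian null predictors, refitting and the usual normal calibration are in tension. Whenever refitting changes the statistics to first order, they are not jointly normal. Checks of marginal normality and pairwise correlation cannot detect this.

The results concern global minimizers at a deterministic penalty level. They do not cover local solutions from coordinate descent or cross-validated tuning, and $z_j$ is standardized by its true limiting standard deviation. The tested predictor must be independent of the other columns. Theorem 2(iii) is about fluctuation of the false discovery count, and does not assert that the false discovery rate, an expectation, exceeds its nominal level. Nor does it conflict with the theorems of Huang et al., whose conditions exclude this regime. We have not identified the joint limit law below the boundary.

## 6 Appendix

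### 6.1 Preliminaries for Theorem 1

Let $w=x/\sqrt n$ and $\mathcal F=\sigma(W,\mu,y)$. Using a minimizer at $y_1$ as a candidate at $y_2$ gives
$$F(y_2)\le F(y_1)+r(y_1)'(y_2-y_1)+\tfrac12\|y_2-y_1\|^2.\tag{6.1}$$
This holds for the residual of any minimizer at $y_1$. Hence $F-\|\cdot\|^2/2$ is concave, and $\nabla F=r(\cdot)$ almost everywhere. Since $\Pi\ge0$, we also have
$$\|r(y_2)\|^2\le2F(y_2)\le4F(y_1)+2\|y_2-y_1\|^2.\tag{6.2}$$

Put
$$\Gamma(t)=F(y-tw)-F(y),\qquad H(t)=w'r(y-tw),\qquad H=H(0).$$
Then $Z$ minimizes $\Gamma$, and $Z^{\rm os}=H/\chi$. Replacing $y$ by $y-tw$ changes $Z$ to $Z-t$ and leaves $r^x$ unchanged. By (6.1),
$$\Gamma(t)\le\Gamma(s)-(t-s)H(s)+\tfrac12(t-s)^2\|w\|^2\quad\text{for all }s,t.\tag{6.3}$$

We repeatedly use a standard consequence of concavity. Suppose that random functions $f_n$ on $\mathbb R^k$ are $O_P(1)$ at each rational point, and that $f_n(t)-C_n\|t\|^2$ is concave with $C_n=O_P(1)$. Then their Lipschitz constants on compact sets are $O_P(1)$. So they are tight for locally uniform convergence, and pointwise approximations between such functions hold locally uniformly. A joint limit of tight minimizers minimizes the limit function.

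The first lemma allows two perturbations of the response. The second perturbation moves $y$ slightly toward its own fitted value, which handicaps distant competing fits.

**Lemma 1.** *Fix $t\in\mathbb R$ and $K>0$, and let $y_K=y-Kr/n$. If $\xi_n(W,\mu,y,w)\to0$, the same is true with $y$ replaced by $y-tw$ or by $y_K-tw$. Moreover, $H(t)$ converges in law to $N(-\chi t,v)$, and $\Gamma(t)=O_P(1)$.*

**Proof.** Given $(W,\mu,w)$, the first replacement shifts a Gaussian mean by a vector of length $|t|\|w\|=O_P(1)$. The new joint law is therefore contiguous to the old one.

For the second, let $T(y)=y-Kr(y)/n$. Adding (6.1) to its version with $y_1,y_2$ exchanged gives
$$\{r(y_1)-r(y_2)\}'(y_1-y_2)\le\|y_1-y_2\|^2.$$
Hence $\|Ty_1-Ty_2\|\ge(1-K/n)\|y_1-y_2\|$. For $n>K$, it follows that $T^{-1}(B)$ has Lebesgue measure at most $(1-K/n)^{-n}$ times that of $B$.

Let $\varphi$ be the $N(\mu,\sigma^2I)$ density, and let $A=\{2\varepsilon'r\ge K\|r\|^2/n\}$. By (3.1), $\mathrm P(A)\to1$. On $A$ we have $\varphi(y)\le\varphi(Ty)$. Thus, given $(W,\mu)$,
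$$\mathrm P(Ty\in B,\ A)\le\int1_B(Ty)\varphi(Ty)\,dy\le(1-K/n)^{-n}\,\mathrm P(y\in B).$$
This proves contiguity for $y_K$. Since $w$ is independent of $\mathcal F$, composing with the first replacement proves it for $y_K-tw$.

Finally, put $\tilde\varepsilon=\varepsilon-tw$. Given $(W,\mu,\tilde\varepsilon)$,
$$w\sim N\Big(\frac{-t\tilde\varepsilon}{n\sigma^2+t^2},\ \frac{\sigma^2}{n\sigma^2+t^2}I\Big).$$
By contiguity, (3.1) holds for $\tilde\varepsilon$ and $r(y-tw)$. This gives the limit of $H(t)$. Tightness of $\Gamma(t)$ follows from (6.3), applied in both directions between $0$ and $t$. ∎

**Lemma 2.** *Let $\tilde y$ be $\mathcal F$-measurable with $\|\tilde y-y\|=O_P(1)$, and put $d_n(t)=\mathrm E\{F(\tilde y-tw)-F(\tilde y)\mid\mathcal F\}$. Then $d_n$ is even, $d_n(0)=0$, and $d_n(t)-t^2/2$ is concave. If $\Delta=\|r(\tilde y-tw)-r\|^2/n\to0$, then*
$$F(\tilde y-tw)-F(\tilde y)=d_n(t)-tH+o_P(1).$$

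**Proof.** The properties of $d_n$ follow from symmetry of $w$, (6.1) and $\mathrm E\|w\|^2=1$. By (6.2), $\mathrm E(\Delta^2\mid\mathcal F)=O_P(1)$, so $\Delta\to0$ implies $\mathrm E(\Delta\mid\mathcal F)\to0$. The gradient of $F(\tilde y-tw)+tw'r$ in $w$ is $t\{r-r(\tilde y-tw)\}$. By the Gaussian Poincaré inequality, the conditional variance of this function is at most $t^2\mathrm E(\Delta\mid\mathcal F)$. ∎

### 6.2 Proof of Theorem 1

Given $\mathcal F$, the two one-step statistics are independent $N(0,\|r\|^2/(n\chi^2))$ variables. So (c) implies (b), with the stated limit. By sign symmetry, (b) implies (a).

**(a) implies (c).** It suffices to prove (c) along a further subsequence of any given subsequence. We may thus assume that the law of $Z$ converges to some $\pi$. Then (a) gives
$$\mathrm E\{f(Z)\mid\mathcal F\}\to\textstyle\int f\,d\pi\quad\text{for bounded continuous }f.\tag{6.4}$$

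*Step 1: isolating the fit.* For fixed $K$, write
$$\Gamma_K(t)=F(y_K-tw)-F(y_K),\quad r_{K,t}=r(y_K-tw),\quad \Delta_K(t)=\|r_{K,t}-r\|^2/n.$$
Apply (6.1) from $y_K-tw$ to $y-tw$, and from $y$ to $y_K$. Adding the two inequalities gives
$$\Gamma(t)+\frac Kn\,r'(r-r_{K,t})\le\Gamma_K(t)+\frac{K^2}{n^2}\|r\|^2 .$$
By Lemma 1, $\|r_{K,t}\|^2/n\to v$, so $r'(r-r_{K,t})/n=\Delta_K(t)/2+o_P(1)$. Taking $t=0$ shows that $\Delta_K(0)\to0$, and hence $w'r(y_K)=H+o_P(1)$. Another use of (6.1) now yields
$$\Gamma(t)+\frac K2\Delta_K(t)\le\Gamma_K(t)+o_P(1)\le-tH+\frac{t^2}2+o_P(1).\tag{6.5}$$

Let $w_0$ be an independent copy of $w$, and let $Z_{K,s}$ be the statistic (2.2) for the response $y_K-sw_0$. Lemma 1 and (6.4) give
$$\mathrm E\{f(Z_{K,s})\mid\mathcal F\}\to\textstyle\int f\,d\pi.\tag{6.6}$$
By a diagonal argument, choose $K=K_n\to\infty$ with $K_n\le\sqrt n$ so slowly that (6.5) and (6.6) still hold for all rational $s,t$ and a countable convergence-determining class of $f$. Since $\Gamma(t)$ and $H$ are tight, (6.5) shows that $\Gamma_K(t)$ is tight and $\Delta_K(t)\to0$. Lemma 2, with $\tilde y=y_K$, gives
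$$\Gamma_K(t)=d_n(t)-tH+o_P(1)\tag{6.7}$$
for rational $t$, and hence locally uniformly.

*Step 2: the isolated profile is quadratic.* For $(s,t)\ne0$, the vector $(sw_0+tw)/(s^2+t^2)^{1/2}$ has the law of $w$ and is independent of $\mathcal F$. So (6.7) implies
$$F(y_K-sw_0-tw)-F(y_K)=d_n\big(\sqrt{s^2+t^2}\big)-sw_0'r-tH+o_P(1).$$
Pass to a joint limit $(d,H,(\zeta_s)_{s\in\mathbb Q})$ of $(d_n,H,(Z_{K,s})_{s\in\mathbb Q})$. Then $\zeta_s$ minimizes
$$t\mapsto d\big(\sqrt{s^2+t^2}\big)-at\tag{6.8}$$
at $a=H$. Because $d_n$ is $\mathcal F$-measurable, the conditional laws of $H$ and $\zeta_s$ given $d$ are $N(0,v)$ and $\pi$.

If $t_1,t_2$ minimize (6.8) at $a_1,a_2$, then $(a_1-a_2)(t_1-t_2)\ge0$. Given $d$, the pair $(H,\zeta_s)$ is therefore the monotone coupling of its marginals. That is, $\zeta_s=q(H)$, where $q$ is the quantile map from $N(0,v)$ to $\pi$. This map is nonrandom and does not depend on $s$. Almost surely, then, for almost every $a$, the point $q(a)$ minimizes (6.8) for all rational $s$, and by continuity for all $s$.

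Fix such an $a>0$. Since the first term of (6.8) is even, $q(a)\ge0$. Take $s>0$ and $u=\{s^2+q(a)^2\}^{1/2}$. By concavity of $d(t)-t^2/2$, there is a slope $g$ such that
$$d(u_1)\le d(u)+g(u_1-u)+(u_1-u)^2/2\quad\text{for all }u_1.$$
Substituting this bound in (6.8) gives a smooth majorant that touches at a minimizer. Its derivative there vanishes, so $gq(a)/u=a$. Hence $q(a)>0$, the slope is unique, and
$$d'(u)=ua/q(a)\quad\text{for all }u>q(a).$$
The ratio $c=a/q(a)>0$ must therefore be the same for all such $a$, and it is nonrandom. Letting $a\downarrow0$ gives $d(u)=cu^2/2$ for all $u$. It follows that $\zeta_s=H/c$, so $\pi=N(0,v/c^2)$.

Returning to (6.5) and (6.7), we obtain a bound at the original response:
$$\Gamma(t)\le-tH+ct^2/2+o_P(1)\quad\text{for rational }t.\tag{6.9}$$

*Step 3: forcing equality.* By Lemma 1, (6.9) also holds with $y$ replaced by $y-sw$. Pass to a joint limit of $(\Gamma,Z,(H(s))_{s\in\mathbb Q})$, keeping the same notation. In the limit,
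$$\Gamma(t)\le\Gamma(s)-(t-s)H(s)+c(t-s)^2/2\qquad(s\in\mathbb Q,\ t\in\mathbb R).\tag{6.10}$$
The continuous function $\Gamma(t)-ct^2/2$ thus has an upper supporting line at every rational $s$, with slope $-H(s)-cs$. It is therefore concave, and $H(s)+cs$ is nondecreasing in $s$.

Concavity also gives a majorizing parabola of curvature $c$ that touches $\Gamma$ at $Z$. Its slope there is zero because $Z$ is a minimizer. Hence $0=\Gamma(0)\le\Gamma(Z)+cZ^2/2$. On the other hand, (6.10) at $s=0$ gives $\Gamma(Z)\le-H^2/(2c)$. Thus
$$H^2\le c^2Z^2 .$$
Both sides have expectation $v$, so they are equal almost surely.

Before the limit, this says that $c^2Z^2-H^2\to0$. Applying Lemma 1 again, we get in the limit
$$c^2(Z-s)^2=H(s)^2\qquad(s\in\mathbb Q).\tag{6.11}$$
Taking expectations gives $v+c^2s^2=v+\chi^2s^2$, so $c=\chi$. Now $H(s)+\chi s$ is nondecreasing in $s$ and has the same law for every $s$. It is therefore constant in $s$. So (6.11) reads $(\chi Z-\chi s)^2=(H-\chi s)^2$. The cases $s=0$ and $s=1$ give $\chi Z=H$, which proves (c).

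**(c) implies (d).** Lemma 1 and (c) give $H(t)=\chi(Z-t)+o_P(1)=H-\chi t+o_P(1)$. Sum (6.3), in both directions, over a partition of the interval between $0$ and $t$, and then let the mesh tend to zero. This gives $\Gamma(t)=-tH+\chi t^2/2+o_P(1)$. As in Step 2,
$$F(y-tw-sw_0)-F(y)=-tH-sw_0'r+\chi(s^2+t^2)/2+o_P(1),$$
locally uniformly in $(s,t)$. Taking $t=Z$, we find
$$F(y-Zw-sw_0)-F(y-Zw)=-sw_0'r+\chi s^2/2+o_P(1).$$
Since $r^x$ is the residual of a minimizer at $y-Zw$, (6.1) bounds the left side by $-sw_0'r^x+s^2/2+o_P(1)$. Small $s$ of both signs give $w_0'(r^x-r)\to0$. Conditionally on $(\mathcal F,w)$, this variable is $N(0,\|r^x-r\|^2/n)$, so (d) holds.

**(d) implies (c).** Lemma 1 and the invariance of $r^x$ give $\|r(y-tw)-r\|^2/n\to0$. By Lemma 2, every joint subsequential limit satisfies $\Gamma(t)=d(t)-tH$, with $H\sim N(0,v)$ independent of $d$. For almost every $s$, this limit is almost surely differentiable at $s$. For such $s$, (6.3) and Lemma 1 show that $H-d'(s)\sim N(-\chi s,v)$. Comparing characteristic functions gives $d'(s)=\chi s$ almost surely. Hence $d(t)=\chi t^2/2$, and the minimizer is $Z=H/\chi$. ∎

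### 6.3 Proof of Proposition 1

Let $G$ be an $n\times p$ standard Gaussian matrix, and let $e_0$ be fixed with $\|e_0\|^2=n\omega^2$. Put $R_0(h)=\|e_0-Gh\|/\sqrt n$ and $\Lambda=\log(p/n)$. With $\psi(t)=t-1-\log t\ge0$, define for $u>0$ and $a\ge0$
$$J(u,a)=\Big[\log\frac\omega u+\frac12\psi\Big(\frac{\omega^2}{u^2+a^2}\Big)\Big]_+,\qquad \Psi(a)=\inf_{u>0}\{u+\kappa J(u,a)\}.$$
For bounded $a$ the infimum can be restricted to a compact subset of $(0,\infty)$, so $\Psi$ is continuous. Also $\Psi(0)\le\omega$, and $\Psi(a)\to\infty$ as $a\to\infty$ because $J\ge[\log(a/u)-1/2]_+$.

The function $u+\kappa[\log(\omega/u)]_+$ has its unique minimum at $\kappa_*$, with value $\Psi_*=\kappa_*+\kappa\log(\omega/\kappa_*)$. Since $\psi$ vanishes only at 1,
$$\Psi\ge\Psi_*,\qquad\text{and}\qquad\Psi(a_n)\to\Psi_*\ \text{ implies }\ a_n^2\to\omega^2-\kappa_*^2.\tag{6.12}$$

**Lemma 3.** *For fixed $M$, uniformly over $\|h\|\le M$, we have $R_0(h)+\rho(h)/\ell\ge\Psi(\|h\|)-o_P(1)$.*

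**Proof.** We use Gordon's (1988) comparison, as stated in Theorem I.1 of Thrampoulidis, Oymak and Hassibi (2014). For compact index sets, a continuous $f$, and independent standard Gaussian $\zeta\in\mathbb R$, $g\in\mathbb R^n$ and $\xi\in\mathbb R^p$, the variable
$$\min_h\max_z\{z'Gh+\zeta\|h\|\|z\|+f(h,z)\}$$
is stochastically at least as large as $\min_h\max_z\{\|h\|g'z+\|z\|\xi'h+f(h,z)\}$. We apply it through exponential moments, an idea due to Stojnic (2013).

Fix $a\le M$, and put
$$A=\min_{\|h\|=a}\{R_0(h)+\rho(h)/\ell\},\qquad U=\|e_0+ag\|/\sqrt n.$$
Direct minimization gives
$$\min_t\{st+\rho(t)/\ell+t^2/(2\kappa)\}=-\kappa(s^2-\nu^2)_+/2 .$$
The comparison, with $\|h\|=a$ and $\|z\|=1$, therefore shows that $A+a\zeta/\sqrt n$ stochastically dominates
$$U-\frac{a^2}{2\kappa}-\frac\kappa n\sum_{k=1}^pY_k,\qquad Y_k=(\xi_k^2-2\Lambda)_+/2 .$$
For $\theta=1-\Lambda^{-1/4}$, it follows that
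$$\mathrm Ee^{-\theta nA/\kappa}\le e^{\theta(1-\theta)na^2/(2\kappa^2)}\,(\mathrm Ee^{\theta Y_1})^p\ \mathrm Ee^{-\theta nU/\kappa}.\tag{6.13}$$

The first factor is $e^{o(n)}$. The Gaussian tail bound gives $\mathrm P(Y_1>s)\le(n/p)\Lambda^{-1/2}e^{-s}$ for $s\ge0$. Thus $\mathrm Ee^{\theta Y_1}\le1+(n/p)\Lambda^{-1/4}$, and the second factor is also $e^{o(n)}$.

For the third factor, Markov's inequality gives
$$\mathrm P(U\le u)\le e^{n/2}\,\mathrm Ee^{-nU^2/(2u^2)}=e^{n/2}\Big(1+\frac{a^2}{u^2}\Big)^{-n/2}\exp\Big\{-\frac{n\omega^2}{2(u^2+a^2)}\Big\}.$$
Hence $\mathrm P(U\le u)\le e^{-nJ(u,a)}$. Since $\theta u+\kappa J(u,a)\ge(\theta-1/n)\Psi(a)+u/n$ for large $n$,
$$\mathrm Ee^{-\theta nU/\kappa}=\frac{\theta n}\kappa\int_0^\infty e^{-\theta nu/\kappa}\,\mathrm P(U\le u)\,du\le n\,e^{-(\theta n-1)\Psi(a)/\kappa}.$$
By (6.13), for each $\eta>0$ and uniformly in $a\le M$,
$$\mathrm P\{A\le\Psi(a)-\eta\}\le e^{-n\eta/\kappa+o(n)}.$$

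Take a union bound over the $O(n\log p)$ radii $M(1-1/n)^i$, $i\ge0$, that are at least $1/(2p)$. Any $h$ with $1/p\le\|h\|\le M$ can be shrunk to one of these radii by a factor in $[1-1/n,1]$. This does not increase $\rho(h)$, and increases $R_0(h)$ by at most $\omega/n$. For $\|h\|<1/p$ we have $|R_0(h)-\omega|\le\|G\|_F/(p\sqrt n)\to0$, while $\Psi(0)\le\omega$. Uniform continuity of $\Psi$ on $[0,M]$ completes the proof. ∎

**Lemma 4.** *For each $\eta>0$ there is a random $h$ with $\|h\|=O_P(1)$ and $R_0(h)^2/2+\rho(h)\le m(\omega)+\eta+o_P(1)$.*

**Proof.** If $\ell\ge\omega$, take $h=0$. Otherwise $\ell\le\kappa_*\le\omega$, and we use successive cancellation as in Venkataramanan, Sarkar and Tatikonda (2014).

Form $n$ disjoint blocks of $\lfloor p/n\rfloor$ columns. Let $e_i$ be the residual after step $i$, and put $s_i=\|e_i\|/\sqrt n$. At step $i$, choose the column $g_i$ of block $i$ having the largest inner product with $e_{i-1}$. Give it coefficient $\alpha\nu s_{i-1}$, where $0<\alpha\le1$. With $M_i=g_i'e_{i-1}/\|e_{i-1}\|$,
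$$s_i^2=s_{i-1}^2(1-\nu^2B_i),\qquad B_i=2\alpha M_i/\sqrt{2\Lambda}-\alpha^2\|g_i\|^2/n.$$
Given the past, $M_i$ is the maximum of $\lfloor p/n\rfloor$ standard normals, and $\|g_i\|^2-M_i^2$ is an independent chi-square variable with $n-1$ degrees of freedom. For fixed $\alpha$, the $B_i$ are thus identically distributed and tend to $2\alpha-\alpha^2$ in $L^2$.

Over $O(\nu^{-2})=o(n)$ steps, we have $\nu^2\sum|B_i-2\alpha+\alpha^2|\to0$ and $\nu^4\sum B_i^2\to0$. Hence $i$ steps multiply the residual norm by $\exp\{-(\alpha-\alpha^2/2)\nu^2i\}+o_P(1)$, uniformly in this range.

First use $\alpha=1$ for $\lfloor2\nu^{-2}\log(\omega/\kappa_*)\rfloor$ steps. The normalized residual tends to $\kappa_*$. Each step costs at most $\gamma\lambda^2/2$ in penalty, for a total of at most $\ell\kappa\log(\omega/\kappa_*)$.

Next use a small $\alpha$ for $\lfloor\nu^{-2}\log(\kappa_*/\ell)/(\alpha-\alpha^2/2)\rfloor$ steps. The normalized residual tends to $\ell$. Since $\rho(t)\le\lambda|t|$, this stage costs at most
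$$\ell\alpha\nu^2\sum s_{i-1}=\ell(\kappa_*-\ell)/(1-\alpha/2)+o_P(1).$$
The two limiting costs and the loss $\ell^2/2$ have a sum tending to $m(\omega)$ as $\alpha\downarrow0$. Finally, $\|h\|^2\le\nu^2\sum s_{i-1}^2=O_P(1)$. ∎

**Completion of the proof.** Put $h=b-\beta^s$, $e=\varepsilon+X\beta^w$ and $R(h)=\|e-Xh\|/\sqrt n$. Subadditivity of $\rho$ gives, uniformly in $b$,
$$L(b)=L_0(h)+o(1),\qquad L_0(h)=R(h)^2/2+\rho(h).$$
Let $\omega_n^2=\sigma^2+\|\beta^w\|^2$, and let $e^*$ be an independent copy of $e$. By Gaussian regression,
$$G=X+(e^*-e)(\beta^w)'/\omega_n^2$$
is a standard Gaussian matrix independent of $e$. Take $e_0=\omega\sqrt n\,e/\|e\|$. The inequality $\lambda|t|\le\rho(t)+t^2/(2\gamma)$ and (C3) give
$$|h'\beta^w|\le\|\beta^w\|_\infty\|h\|_1\le o(1)\{\rho(h)+\|h\|^2\}.\tag{6.14}$$
Thus $R(h)=R_0(h)+o_P(1)$ uniformly on sets where $\rho(h)$ and $\|h\|$ are bounded. On such sets, Lemmas 3 and 4 apply with $R$ in place of $R_0$. In particular, $\min L\le m(\omega)+o_P(1)$.

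Choose $M$ with $\Psi(M)>2\omega+\omega^2/\ell$. Since $L_0(0)\to\omega^2/2$, with probability tending to one all near minimizers satisfy $L_0(h)\le\omega^2$, and $R(0)\le2\omega$. If one of them had $\|h\|>M$, then $h_1=Mh/\|h\|$ would satisfy $\rho(h_1)\le\omega^2$ and $R(h_1)\le\max\{R(0),R(h)\}\le2\omega$. By Lemma 3 this has probability tending to zero.

We may therefore apply Lemma 3 to all near minimizers:
$$\begin{aligned}L_0(h)&\ge\ell_*\{R(h)+\rho(h)/\ell\}-\ell_*^2/2+\{R(h)-\ell_*\}^2/2\\&\ge m(\omega)+\ell_*\{\Psi(\|h\|)-\Psi_*\}+\{R(h)-\ell_*\}^2/2-o_P(1).\end{aligned}$$
Together with the upper bound, (6.12) and (6.14), this proves every assertion except the one involving $\varepsilon$.

For that assertion, replace $\varepsilon$ by $(1+s)\varepsilon$, with $|s|<1$ fixed. Apply the limit of the minimum to this model, and use $b$ as a candidate. Then
$$m\big(\{\omega^2+(2s+s^2)\sigma^2\}^{1/2}\big)\le m(\omega)+s\,\varepsilon'(y-Xb)/n+s^2\sigma^2/2+o_P(1).$$
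The function $m$ is continuously differentiable, with $m'(\omega)=\ell_*\kappa_*/\omega$. Letting $s\to0$ from both sides gives $\varepsilon'(y-Xb)/n\to\sigma^2m'(\omega)/\omega$. ∎

### 6.4 Proof of Theorem 2

Since $L_j\le L\le L_j+\gamma\lambda^2/2$, Proposition 1 applies simultaneously to all minimizers of all the $L_j$.

**Part (i).** We use the rotation argument of Spiess (2017). With $\bar x_j=x_j/\|x_j\|$ and $Q_j=I-\bar x_j\bar x_j'$,
$$\|x_j\|(\hat\beta_j-\beta_j)=\bar x_j'\varepsilon-\bar x_j'X_{-j}(\hat\beta_{-j}-\beta_{-j}).\tag{6.15}$$
Condition on $(x_j,Q_jX_{-j},Q_j\varepsilon)$. This fixes $\hat\beta_{-j}$, while $\bar x_j'\varepsilon\sim N(0,\sigma^2)$ and $X_{-j}'\bar x_j\sim N(0,I)$ remain independent. So (6.15) is conditionally $N(0,\sigma^2+\|\hat\beta_{-j}-\beta_{-j}\|^2)$.

Proposition 1 gives $\sigma^2+\|\hat\beta_{(j)}-\beta\|^2\to\tau^2$. In particular $\hat\beta_j-\beta_j=O_P(n^{-1/2})$, so omitting the $j$th coordinate does not change this limit. This proves (i).

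**Part (ii).** If $\kappa\ge\omega$, then $\|\hat\beta_{(j)}-\beta^s\|\to0$. The same conditioning gives $\bar x_j'X_{-j}(\hat\beta_{-j}-\beta^s_{-j})\to0$, and (3.2) follows from (6.15). For null $j$, this reads $z_j=x_j'e/(\omega\sqrt n)+o_P(1)$. The null columns are independent of $e$, so null pairs converge to $N(0,I_2)$. Chebyshev's inequality gives $V(t)/p_0\to2\Phi(-t)$ for each $t$, and monotonicity makes the convergence uniform.

**Part (iii).** We first show that, with probability tending to one, $L$ and all the $L_j$ have unique minimizers with at most $n$ nonzero entries.

For each integer $M$, the minimum of any of these criteria over $\|b\|\le M$ is locally Lipschitz in $(X,y)$. It is almost surely differentiable at the data, since $(X,y)$ has a density. Two global minimizers $b_1,b_2$, with residuals $r_1,r_2$, give smooth majorants that touch this minimum for large $M$. Their gradients agree, so $r_1=r_2$ and $r_1b_1'=r_2b_2'$. By Proposition 1 all these residuals are nonzero with probability tending to one, and then $b_1=b_2$.

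The active columns of a unique minimizer are linearly independent. Otherwise the criterion would be locally concave along a null direction of those columns, and hence locally constant at its minimum. This gives the bound of $n$ nonzero entries.

Now fix null indices $j\ne k$. By exchangeability of the null columns,
$$\hat b_j=\hat b_k=(\hat\beta_{(j)})_k=(\hat\beta_{(k)})_j=0$$
with probability at least $1-4n/(p_0-1)-o(1)$, which tends to one. Let $W$ be $X$ without columns $j$ and $k$, and take $\mu=X\beta$ and $\Pi=n\rho$. Use $x_j$ and $x_k$ as the two added predictors in (2.2). With probability tending to one,
$$(Z_1,Z_2)=\tau(z_j,z_k),\qquad r=y-X\hat b,\qquad r^{x_j}=y-X\hat\beta_{(j)}.$$

By Proposition 1 and part (i), the conditions of Theorem 1 hold with $v=\ell_*^2$ and $\chi=\ell_*\kappa_*/\omega^2$. If $\kappa<\omega$, then $\tau^2\ne v/\chi^2$ by (3.3). Hence none of (a)–(d) holds along any subsequence. With sign symmetry, this proves the assertions about $(z_j,z_k)$ and the fitted values.

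Finally, suppose that $\mathrm ED_n\to0$ along a subsequence. Exchangeability gives, for all $s,t\ge0$,
$$\mathrm P(|z_j|>s,\ |z_k|>t)=\mathrm E\{V(s)V(t)\}/p_0^2+o(1)\to4\Phi(-s)\Phi(-t).$$
By sign symmetry, $(z_j,z_k)$ would converge to $N(0,I_2)$ along that subsequence, which we have excluded. Thus $\liminf_n\mathrm ED_n>0$. ∎
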